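# A NOTE ON THE NP-COMPLETENESS OF APPROXIMATION BY PYRAMIDS

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of Křivánek's theorem that deciding whether a dissimilarity measure can be approximated by a pyramid, within a prescribed sum of absolute deviations, is NP-complete. The proof pairs edges with non-edges in a graph without cycles of length 3 or 4. It also covers pyramids of any fixed height at least 2.

## I. INTRODUCTION

Pyramids, introduced by Diday [4], generalize hierarchies by allowing clusters to overlap. A hierarchy induces an ultrametric, and a pyramid induces a Robinson dissimilarity measure. The main theorem of Křivánek [7, Theorem 2] says that the decision problem of fitting a pyramid to given data in the $L_1$ norm is NP-complete. Barthélemy and Brucker [2] later proved NP-hardness of pyramid fitting for all $L_p$ norms with $p<\infty$. Related graph editing problems were shown to be NP-complete by Burzyn, Bonomo and Durán [3]. This note concerns the $L_1$ norm.

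Křivánek reduces from Hamiltonian path, and his work lies in showing that a good pyramid yields a path. He first normalizes the levels of an optimal pyramid. He then distinguishes cases by the number of clusters and splits the large clusters one at a time. The splitting requires an inequality that is checked by exhaustive search for small clusters and by a degree count for large ones.

We keep his reduction and replace all of these steps by one injection. Every linear order of the vertices selects a set of disjoint paths in the graph. Each remaining edge is paired with a non-edge of its own, and each such couple contributes at least 1 to the error. This lower bound never examines a cluster, and it uses neither optimality, nor integrality, nor a bound on degrees. It also determines the optimum exactly.

Bounding an error by disjoint violated constraints is a standard device, used for example in correlation clustering [1]. Ghandehari and Janssen [6] relate violations on triples to the $L_1$ distance from Robinson matrices. The contribution here is the pairing in Lemma 1. I know of no earlier use of it, although I have not been able to examine the proofs in [2] and [3].

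The other two theorems of [7] are proved as well, with the same numbering. The proof of the main theorem does not depend on them.

## II. BACKGROUND

Let $X$ be a finite set. We write $xy$ for an unordered pair of distinct elements. A *dissimilarity measure* on $X$ is a symmetric nonnegative function on $X\times X$ that vanishes exactly on the diagonal. Those given as input have rational values. Put

$$\|d-r\|=\sum_{xy}|d(x,y)-r(x,y)|.$$

Summing over ordered pairs would only double all errors and thresholds.

A dissimilarity measure $d$ is a *$k$-ultrametric* if, for all $x,y\in X$ and all $k$-element sets $S\subseteq X$,

$$d(x,y)\le\max\{d(v,w): v\in S\cup\{x,y\},\ w\in S\}.\tag{1}$$

A dissimilarity measure $r$ is *Robinson* if $X$ has a linear order, called *compatible*, such that

$$\max\{r(u,w),\,r(w,v)\}\le r(u,v)\quad\text{whenever $w$ lies between $u$ and $v$.}\tag{2}$$

A *pyramid* on $X$ is a pair $(P,f)$ with the following properties.

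- (i) $P$ is a family of nonempty subsets of $X$ that includes $X$ and all singletons.
- (ii) $f$ maps $P$ to the nonnegative integers and vanishes exactly on the singletons.
- (iii) If $h,h'\in P$ and $h\subsetneq h'$, then $f(h)<f(h')$.
- (iv) The function $r_P(x,y)=\min\{f(h): x,y\in h\in P\}$ is Robinson.

Its *height* is $|\mathrm{Range}\,f|-1$. Condition (iii) is an implication, as it is used in the proofs of [7]. Requiring its converse would leave no clusters except $X$ and the singletons.

In each of the following problems, an instance is a dissimilarity measure $d$ on $X$ together with a positive integer $k$.

**Problem $\mu$.** Decide whether $d$ is a $k$-ultrametric.

**Problem $\pi$.** Decide whether some pyramid $(P,f)$ on $X$ satisfies $\|d-r_P\|\le k$.

**Problem $\pi_i$.** Decide the same question for pyramids of height $i$.

For a graph $G=(V,E)$, let $d_G$ be the dissimilarity measure on $V$ equal to 1 on edges and to 2 on non-edges. A *linear forest* is the edge set of a union of vertex-disjoint paths. Let $\lambda(G)$ be the largest size of a linear forest in $G$. Then $\lambda(G)\le|V|-1$, with equality exactly when $G$ has a Hamiltonian path.

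As in [7], we start from the following classical result [5, problems GT37 and GT39]: *Hamiltonian path is NP-complete for 3-connected cubic planar graphs in which every face has at least five edges.*

Such a graph has no cycle of length 3 or 4. Indeed, a shortest such cycle would be chordless and would not bound a face, so it would have vertices on both sides. At most four edges leave it, so one side would be attached by at most two edges, contradicting 3-connectivity. Section IV shows how to start from unrestricted Hamiltonian path instead.

## III. RESULTS

We begin with $\mu$. The construction is that of [7], applied directly to the NP-complete problem Clique [5]: does a given graph contain $k$ pairwise adjacent vertices? In [7] the problem $\mu$ itself is called NP-complete, but the argument there, like this one, establishes this for its complement.

**Theorem 1.** *The complement of $\mu$ is NP-complete.*

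*Proof.* A triple $(S,x,y)$ violating (1) is a certificate. Given an instance $(G,k)$ of Clique, form $G'$ by adding two nonadjacent vertices $a,b$, each joined to all vertices of $G$. Take $d=d_{G'}$.

If $S$ is a $k$-clique of $G$, then $(S,a,b)$ violates (1). Conversely, in any violation $x,y\notin S$, the left side is 2 and the right side is 1. Hence $S\cup\{x\}$ is a $(k+1)$-clique of $G'$. It contains at most one of $a,b$, so $G$ has a $k$-clique. □

We come to the problem $\pi$.

**Lemma 1.** *Let $G=(V,E)$ have no cycle of length 3 or 4. Then every real-valued Robinson dissimilarity measure $r$ on $V$ satisfies*

$$\|d_G-r\|\ge|E|-\lambda(G).$$

*Proof.* Fix an order compatible with $r$. Call an edge *long* if one of its ends has a neighbour strictly between the two ends.

If a vertex has two neighbours on the same side of it, the edge to the farther one is long. So at most one edge that is not long leaves each vertex to the left, and at most one to the right. These edges therefore form a linear forest: all degrees are at most 2, and the leftmost vertex of a cycle would have two edges to the right. Hence there are at least $|E|-\lambda(G)$ long edges.

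For each long edge $e$, write $e=uv$ so that $u$ has a neighbour strictly between $u$ and $v$. Choose such a neighbour $w$ and put $e^*=wv$. Since $G$ has no triangle, $e^*$ is a non-edge. By (2) we have $r(e^*)\le r(e)$, and so

$$|d_G(e)-r(e)|+|d_G(e^*)-r(e^*)|\ \ge\ (r(e)-1)+(2-r(e^*))\ \ge\ 1.\tag{3}$$

The pair $e^*$ determines $e$. Indeed, since $G$ has no 4-cycle, $u$ is the only common neighbour of the two elements of $e^*$, and $e$ joins the leftmost and the rightmost of these three vertices. Thus no pair is counted twice when (3) is summed over the long edges, and the lemma follows. □

**Theorem 2.** *Problem $\pi$ is NP-complete, even when $d$ takes only the values $0,1,2$.*

*Proof.* Let $G=(V,E)$ have at least three vertices, at least one edge, and no cycle of length 3 or 4. Take a largest linear forest $F$ in $G$. Let $P$ consist of the singletons, the edges of $F$ and the set $V$, with $f$ equal to 0, 1 and 2 respectively.

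Then $r_P$ is 1 on $F$ and 2 on all other pairs. Listing the paths of $F$ one after another, and then any remaining vertices, gives a compatible order, since only consecutive vertices can have $r_P=1$. So $(P,f)$ is a pyramid of height 2 with error $|E\setminus F|$. By Lemma 1,

$$\min_{(P,f)}\|d_G-r_P\|=|E|-\lambda(G).\tag{4}$$

Consequently, the error can be made at most $k=|E|-|V|+1$ if and only if $G$ has a Hamiltonian path. For the cubic graphs of Section II, $k=|V|/2+1$ is a positive integer, so $G\mapsto(d_G,k)$ is a polynomial reduction to $\pi$.

For membership in NP, take any pyramid with error at most $k$. Retain only $X$, the singletons, and for each pair $xy$ one set attaining $r_P(x,y)$. All values of $r_P$ are at most $M=k+\lceil\max d\rceil$. Renumber the values of $f$ above $M$, in increasing order, as $M+1,M+2,\dots$. Neither step changes $r_P$. The resulting pyramid and a compatible order form a certificate of polynomial size that can be checked in polynomial time. □

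For larger heights we add distant points, an idea taken from [7, Lemma 2].

**Theorem 3.** *For every fixed $i\ge2$, problem $\pi_i$ is NP-complete.*

*Proof.* Membership in NP follows as above, if we also retain one set for each value of $f$.

For hardness, start from $d_G$ on $X_2=V$. For $j=3,\dots,i$, form $X_j$ by adding a point $z_j$ at dissimilarity $j$ from every point of $X_{j-1}$. The restriction of a Robinson dissimilarity measure to $V$ is Robinson. So, by Lemma 1, every pyramid on $X_i$ has error at least $|E|-\lambda(G)$.

Now extend the pyramid built from $F$ by the singletons $\{z_j\}$ and the sets $X_j$, with $f(X_j)=j$. Appending $z_3,\dots,z_i$ to the order keeps it compatible. The extended pyramid has height $i$ and makes no error on the new pairs. The optimum is therefore still $|E|-\lambda(G)$, and the same $k$ serves. □

## IV. CONCLUDING REMARKS

Lemma 1 allows real values. Hence the same reduction shows that $L_1$ approximation by arbitrary Robinson dissimilarity measures is NP-hard.

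Formula (4) also makes the restricted form of Hamiltonian path dispensable. Let $G$ be any connected graph with $n\ge2$ vertices and $m$ edges. Form $G'$ by replacing each edge $uv$ with a gadget of seven new vertices and nine edges: a 5-cycle $a\,c\,b\,q\,p$, two pendant edges $pp'$ and $qq'$, and the edges $ua$ and $bv$. The graph $G'$ has no cycle of length 3 or 4. We claim that

$$\lambda(G')=6m+\lambda(G).$$

Given a linear forest of $G$, take the paths $u\,a\,c\,b\,v$ and $p'\,p\,q\,q'$ in the gadgets of its edges, and the path $p'\,p\,a\,c\,b\,q\,q'$ in all other gadgets. These choices have seven and six edges respectively, which proves "$\ge$".

Conversely, a linear forest of $G'$ omits an edge at each of the degree-3 vertices $a,p,q,b$. It therefore has at most seven edges in a gadget. If it has seven, the omitted edges are $ap$ and $qb$, so it contains the path $u\,a\,c\,b\,v$. The gadgets with seven edges thus correspond to a linear forest of $G$, which proves "$\le$".

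By (4), the optimum for $d_{G'}$ is $3m-\lambda(G)$. This is at most $3m-n+1$ exactly when $G$ has a Hamiltonian path. So Theorems 2 and 3 need no outside result beyond the NP-completeness of ordinary Hamiltonian path.
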